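\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tL}{t_{\mathrm{L}}}
\newcommand{\tR}{t_{\mathrm{R}}}
\newcommand{\sL}{\sigma_{\mathrm{L}}}
\newcommand{\sR}{\sigma_{\mathrm{R}}}

\title{A Rank-One Proof of the Error Formula for\\ Low-Rank Computation with Memristors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memristor crossbar multiplies a vector by a stored matrix, but the matrix is stored with errors.
Lu, Frey, Draper and Zhu reduce their effect by averaging repeated copies of two low-rank factors.
Their main theorem gives the exact mean squared error for a white input and independent zero-mean write noise.
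We give a shorter proof under the same assumptions.
The implemented matrix is a sum of independent rank-one matrices, and the norm of each is a product of two independent vector norms, so one scalar calculation yields all the noise terms.
We then revisit their asymptotic analysis for square matrices with harmonic singular values.
When the top singular value has order $n$ and the rank has order $n^\alpha$, $\alpha\ge 1/2$, the stated order $n^{3/2}$ omits a factor $\sqrt{\ln n}$.
Repeating the rank-one components unequally removes this factor within the same memristor budget.
\end{abstract}

\section{Introduction}

In-memory computing avoids moving a large matrix between memory and processor.
In a memristor crossbar, the matrix is held as an array of conductances, and vector--matrix multiplication (VMM) amounts to applying voltages and reading currents.
The accuracy is limited by the noise incurred when the conductances are written.

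Lu, Frey, Draper and Zhu \cite{Lu25} proposed to store several copies of the two factors of a truncated singular value decomposition (SVD), and to average after each multiplication.
Their main result \cite[Theorem~3]{Lu25} is an exact expression for the expected error, on which their asymptotic analysis rests.

The derivations known to us expand the product of the noisy factors by source of noise.
The proof in \cite{Lu25} uses four terms, discards six cross terms, and evaluates three noise contributions by separate trace calculations.
The sequel \cite[Theorem~3]{Lu26}, which treats a fixed input and scaled conductances, reduces this to three terms.
It uses the covariance matrix and energy of the intermediate output, and the expected Gram matrix of the second-step noise.
Similar expansions give closely related identities for linear networks with Gaussian weight noise \cite[Section~3.1]{Orvieto} and for quantized matrix products \cite[Theorem~3.3]{Sao}.

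We instead split the product by singular component.
Different components occupy different memristors, so their variances add.
Each component has rank one even after it is perturbed, so its second moment factors.
The noisy product is never expanded into signal and noise terms, and no noise covariance matrix, trace identity or conditional expectation is needed.
The ingredients are classical.
The calculation for one component is the vector form of the variance formula for a product of independent variables \cite{Goodman}.
Sums of independent outer products also underlie randomized matrix multiplication \cite{DKM} and the expected-loss formula for dropout in matrix factorization \cite[Theorem~1]{Cavazza}.
Our contribution is to apply this viewpoint to write noise in both factors.

Section~\ref{sec:general} contains the complete proof of the main theorem.
Section~\ref{sec:asym} derives its consequences for harmonic singular values.
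There we correct a logarithmic factor in \cite[Proposition~5]{Lu25}, and show that a small change to the scheme attains the order stated in that proposition.

\section{System Model}

\subsection{Noiseless VMM}

We use the model of \cite{Lu25}.
The task is to compute $\mathbf{c}=\mathbf{b}\mathbf{A}$ for a fixed matrix $\mathbf{A}\in\mathbb{R}^{m\times n}$.
The input $\mathbf{b}\in\mathbb{R}^{1\times m}$ is white, that is, it has mean zero and covariance $\sigma_b^2\mathbf{I}_m$.
Each stored coefficient counts as one memristor.
All vectors are rows, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

\subsection{Baseline noisy scheme}

The baseline writes $\mathbf{A}$ once and returns $\mathbf{c}'=\mathbf{b}(\mathbf{A}+\mathbf{E})$.
The noise $\mathbf{E}$ is independent of $\mathbf{b}$, and its entries are independent and identically distributed (i.i.d.) with mean zero and variance $\sigma_e^2$.
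The expected error is $\mathcal{E}'=\E\|\mathbf{c}'-\mathbf{c}\|^2$.

\section{The Approximate Computation Scheme}

\subsection{Rank-$k$ approximation}

Write the SVD as $\mathbf{A}=\sum_{i=1}^r\sigma_i\mathbf{u}_i^{\T}\mathbf{v}_i$, where $\sigma_1\ge\dots\ge\sigma_r\ge0$ and each of the families $(\mathbf{u}_i)$ and $(\mathbf{v}_i)$ is orthonormal.
Fix $1\le k\le r$ and set $\mathbf{\Sigma}_k=\mathsf{diag}(\sigma_1,\dots,\sigma_k)$.
Let $\mathbf{L}\in\mathbb{R}^{m\times k}$ have columns $\sqrt{\sigma_i}\,\mathbf{u}_i^{\T}$, and let $\mathbf{R}\in\mathbb{R}^{k\times n}$ have rows $\sqrt{\sigma_i}\,\mathbf{v}_i$.

\subsection{Two-step computation}

The scheme of \cite{Lu25} writes $\tL\ge1$ copies of $\mathbf{L}$ and $\tR\ge1$ copies of $\mathbf{R}$ within the budget
\begin{equation}\label{budget}
\tL mk+\tR nk\le mn.
\end{equation}
Each entry receives an additive zero-mean error, of variance $\sL^2$ in a copy of $\mathbf{L}$ and $\sR^2$ in a copy of $\mathbf{R}$.
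These errors and the vector $\mathbf{b}$ are mutually independent.

The input passes through the copies of $\mathbf{L}$ and the results are averaged.
That average passes through the copies of $\mathbf{R}$ and the results are averaged again.
Let $\mathbf{x}_i^{\T}$ be the average of the stored copies of column $i$ of $\mathbf{L}$, and let $\mathbf{y}_i$ be the average of the stored copies of row $i$ of $\mathbf{R}$.
By linearity, the output is
\begin{equation}\label{output}
\mathbf{c}''=\mathbf{b}\sum_{i=1}^k\mathbf{x}_i^{\T}\mathbf{y}_i .
\end{equation}
The expected error is $\mathcal{E}''=\E\|\mathbf{c}''-\mathbf{c}\|^2$.

\section{General Error Analysis}\label{sec:general}

For a random vector or matrix $\mathbf{Z}$ with finite second moments, let $\Var(\mathbf{Z})$ be the sum of the variances of its entries.
As for scalars, $\Var$ is additive over independent summands, and
\begin{equation}\label{bv}
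\E\|\mathbf{Z}\|^2=\|\E\mathbf{Z}\|^2+\Var(\mathbf{Z}).
\end{equation}
Both facts are the scalar ones summed over the entries.

\subsection{Error of the baseline scheme}

We first remove the input, using a version of \cite[Lemma~1]{Lu25} for random matrices.

\begin{lemma}\label{lem:input}
If $\mathbf{M}\in\mathbb{R}^{m\times n}$ has finite second moments and is independent of $\mathbf{b}$, then $\E\|\mathbf{b}\mathbf{M}\|^2=\sigma_b^2\,\E\|\mathbf{M}\|^2$.
\end{lemma}

\begin{proof}
With $\mathbf{m}_j$ the rows of $\mathbf{M}$, we have
$\E\|\mathbf{b}\mathbf{M}\|^2=\sum_{j,l}\E[b_jb_l]\,\E\langle\mathbf{m}_j,\mathbf{m}_l\rangle=\sigma_b^2\sum_j\E\|\mathbf{m}_j\|^2$.
\end{proof}

The choice $\mathbf{M}=\mathbf{E}$ gives the baseline error $\mathcal{E}'=mn\sigma_e^2\sigma_b^2$ of \cite[Theorem~2]{Lu25}.

\subsection{Error of the approximate computation}

\begin{theorem}[{\cite[Theorem~3]{Lu25}}]\label{thm:main}
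In the model above, for all $\mathbf{A}$, $k$, $\tL$ and $\tR$,
\begin{equation}\label{main}
\mathcal{E}''=\sigma_b^2\left(\sum_{i=k+1}^r\sigma_i^2
+\left(\frac{m\sL^2}{\tL}+\frac{n\sR^2}{\tR}\right)\mathsf{Tr}(\mathbf{\Sigma}_k)
+\frac{mkn\,\sL^2\sR^2}{\tL\tR}\right).
\end{equation}
\end{theorem}

\begin{proof}
The $2k$ vectors $\mathbf{x}_i,\mathbf{y}_i$ use disjoint sets of memristors, so they are independent.
Being averages of independent copies, they have means $\sqrt{\sigma_i}\,\mathbf{u}_i$ and $\sqrt{\sigma_i}\,\mathbf{v}_i$, and variances $p=m\sL^2/\tL$ and $q=n\sR^2/\tR$.
The matrix $\mathbf{x}_i^{\T}\mathbf{y}_i$ has norm $\|\mathbf{x}_i\|\|\mathbf{y}_i\|$ and mean $\sigma_i\mathbf{u}_i^{\T}\mathbf{v}_i$, so \eqref{bv} gives
\[
\Var(\mathbf{x}_i^{\T}\mathbf{y}_i)=\E\|\mathbf{x}_i\|^2\;\E\|\mathbf{y}_i\|^2-\sigma_i^2=(\sigma_i+p)(\sigma_i+q)-\sigma_i^2 .
\]
The matrix $\mathbf{M}=\mathbf{A}-\sum_{i\le k}\mathbf{x}_i^{\T}\mathbf{y}_i$ has mean $\sum_{i>k}\sigma_i\mathbf{u}_i^{\T}\mathbf{v}_i$, and its variance is the sum of these $k$ variances.
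Since $\mathbf{c}-\mathbf{c}''=\mathbf{b}\mathbf{M}$, Lemma~\ref{lem:input} and \eqref{bv} yield
\begin{equation}\label{components}
\mathcal{E}''=\sigma_b^2\left(\sum_{i=k+1}^r\sigma_i^2+\sum_{i=1}^k\bigl[(p+q)\sigma_i+pq\bigr]\right),
\end{equation}
which is \eqref{main}.
\end{proof}

The proof uses only the independence, means and variances of the $2k$ vectors, and it treats each $i$ separately.
Hence \eqref{components} remains valid if errors are correlated within one stored column of $\mathbf{L}$ or one stored row of $\mathbf{R}$.
It also remains valid, with $p_i=\Var(\mathbf{x}_i)$ and $q_i=\Var(\mathbf{y}_i)$ in place of $p$ and $q$, if the number of copies depends on $i$.

\section{Asymptotic Analysis for Harmonic Singular Values}\label{sec:asym}

\subsection{Asymptotic error analysis}

From now on, $m=n$ and $\sigma_i=\lambda/i$ for $1\le i\le r$.
The variances $\sigma_b^2$, $\sL^2$ and $\sR^2$ are fixed and positive.
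In \cite{Lu25}, a magnitude constraint on $\mathbf{A}$ is met by bounding $\lambda$ by a constant times $n$.
We use that constraint only in the form $\lambda=\mathcal{O}(n)$.

\begin{theorem}\label{thm:harmonic}
Let $k\le\min\{r,n/2\}$ and $\tL=\tR=t=\lfloor n/(2k)\rfloor$.
Then \eqref{budget} holds, the rounding factor $\theta=n/(2kt)$ lies in $[1,2)$, and
\begin{equation}\label{harmonic}
\mathcal{E}''\le\sigma_b^2\left[\lambda^2\Bigl(\frac1k-\frac1r\Bigr)
+2\theta\lambda k(1+\ln k)(\sL^2+\sR^2)+4\theta^2k^3\sL^2\sR^2\right].
\end{equation}
\end{theorem}

\begin{proof}
The first two claims follow from $z/2<\lfloor z\rfloor\le z$ for $z\ge1$.
In \eqref{main}, substitute $n/t=2\theta k$, bound the tail using $i^{-2}\le(i-1)^{-1}-i^{-1}$, and use $\sum_{i\le k}1/i\le1+\ln k$.
\end{proof}

Theorem~4 of \cite{Lu25} takes $k=c_1r^\beta$ and $r=c_2n^\alpha$ with $c_1,c_2,\alpha,\beta\in(0,1]$.
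It leaves the repetition numbers unstated, but its last term $4k^3\sL^2\sR^2$ corresponds to $\tL=\tR=n/(2k)$, that is, to $\theta=1$.
Its bound is then \eqref{harmonic} with $2(1+\ln k)$ replaced by $4\bigl(\alpha\beta\ln n+\frac1{2k}+\gamma\bigr)$, where $\gamma$ is Euler's constant.
That bound follows from ours because $0\le\ln k\le\alpha\beta\ln n$ and $\gamma>1/2$.

We next optimize the rank.

\begin{proposition}\label{prop:rate}
Let $n\to\infty$ with $\lambda=\mathcal{O}(n)$ and $r=\Theta(n^\alpha)$ for a fixed $\alpha\in(0,1]$.
Put $\beta^\star=\min\{1,\frac1{2\alpha}\}$.
\begin{enumerate}
\item[(i)] For $k=\Theta(r^{\beta^\star})$ and the repetitions of Theorem~\ref{thm:harmonic}, the error is $\mathcal{O}(n^{2-\alpha})$ if $\alpha<\frac12$, and $\mathcal{O}(n^{3/2}\ln n)$ if $\alpha\ge\frac12$.
\item[(ii)] If $\lambda=\Theta(n)$ and $k=\Theta(r^\beta)$ for a fixed $\beta\in(0,1]\setminus\{\beta^\star\}$, then the error exceeds the bound in (i) by a positive power of $n$, for all $\tL,\tR$ satisfying \eqref{budget}.
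\item[(iii)] If $\lambda=\Theta(n)$ and $\alpha\ge\frac12$, then the minimum error over all $k,\tL,\tR$ satisfying \eqref{budget} is $\Theta(n^{3/2}\sqrt{\ln n})$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{harmonic}, $\mathcal{E}''=\mathcal{O}(n^2/k+nk\ln n+k^3)$.
Substituting $k=\Theta(n^{\min\{\alpha,1/2\}})$ proves (i).
If $\alpha\ge\frac12$, then $K=\lceil\sqrt{n/\ln n}\,\rceil$ is at most $r/2$ for large $n$, and $k=K$ gives the upper bound in (iii).

For the lower bounds, \eqref{budget} forces $n/\tL\ge k$.
Keeping only the middle term of \eqref{main}, or only the tail terms with $\ell<i\le2\ell$, gives
\begin{equation}\label{lower}
\mathcal{E}''\ge\sigma_b^2\sL^2\lambda k\ln k,
\qquad
\mathcal{E}''\ge\frac{\sigma_b^2\lambda^2}{4\ell}\quad\text{for every integer $\ell$ with }k\le\ell\le r/2 .
\end{equation}
If $\beta>\beta^\star$, then $\alpha\beta>\frac12$, and the first bound is $\Omega(n^{1+\alpha\beta})$.
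If $\beta<\beta^\star$, then $k\le r/2$ for large $n$, and the second bound with $\ell=k$ is $\Omega(n^{2-\alpha\beta})$.
In both cases the exponent exceeds $2-\alpha\beta^\star=\max\{2-\alpha,\frac32\}$, which proves (ii).
For (iii), use the first bound when $k\ge K$, and the second with $\ell=K$ when $k<K$.
\end{proof}

This confirms the choice $\beta^\star$ and the powers of $n$ in \cite[Proposition~5]{Lu25}.
For $\alpha\ge\frac12$, however, that proposition states the order $\mathcal{O}(n^{3/2})$, after a logarithm is dropped in its proof.
By (iii), this must be read as $n^{3/2+o(1)}$ when $\lambda=\Theta(n)$.

The stated order does become attainable if stronger components receive more copies.
Store $t_i$ copies each of column $i$ of $\mathbf{L}$ and row $i$ of $\mathbf{R}$, and weight each copy by $1/t_i$, so that \eqref{output} still holds.
We take $t_i$ roughly proportional to $\sqrt{\sigma_i}$, following Neyman's allocation rule for stratified sampling \cite{Neyman}.

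\begin{proposition}\label{prop:unequal}
Let $k\le\min\{r,n/4\}$ and $t_i=\lceil n/(8\sqrt{ki})\rceil$.
The modified scheme uses at most $n^2$ memristors, and its expected error is at most
\begin{equation}\label{unequal}
\sigma_b^2\left[\frac{\lambda^2}{k}+16\lambda k(\sL^2+\sR^2)+64k^3\sL^2\sR^2\right].
\end{equation}
If $\lambda=\mathcal{O}(n)$, $r=\Theta(n^\alpha)$ and $k=\min\{r,\lfloor\sqrt n\rfloor\}$, this is $\mathcal{O}(n^{2-\alpha})$ for $0<\alpha<\frac12$ and $\mathcal{O}(n^{3/2})$ for $\frac12\le\alpha\le1$.
\end{proposition}

\begin{proof}
Since $\sum_{i\le k}i^{-1/2}\le2\sqrt k$, the number of memristors is $2n\sum_it_i\le2n(k+n/4)\le n^2$.
Since $n/t_i\le8\sqrt{ki}$, we also have $\sum_i\sigma_in/t_i\le16\lambda k$ and $\sum_i(n/t_i)^2\le64k^3$.
The tail is at most $\lambda^2/k$ as before, so \eqref{components} with $p_i=n\sL^2/t_i$ and $q_i=n\sR^2/t_i$ gives \eqref{unequal}.
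The final choice of $k$ satisfies $k\le n/4$ for $n\ge16$, and $k^2\le n$ makes every term of \eqref{unequal} $\mathcal{O}(n^2/k)$.
\end{proof}

\subsection{A numerical example}

Take $n=100$, $r=16$ and $\sigma_e^2=\sL^2=\sR^2=0.05$, as in \cite{Lu25}, and choose $\lambda=10$, $k=5$ and $\tL=\tR=10$.
Then $p=q=\frac12$, so component $i$ has variance $(\sigma_i+\frac12)^2-\sigma_i^2=\sigma_i+\frac14$.
To two decimals, the five variances sum to $24.08$ and the discarded components contribute $12.07$.
Thus $\mathcal{E}''\approx36.2\,\sigma_b^2$, whereas $\mathcal{E}'=500\,\sigma_b^2$ with the same number of memristors.

\begin{thebibliography}{9}

\bibitem{Lu25}
B.~Lu, M.~Frey, S.~Draper, and J.~Zhu, ``Low-rank-based approximate computation with memristors,'' arXiv:2510.04402, Oct.\ 2025.

\bibitem{Lu26}
B.~Lu, M.~Frey, S.~Draper, and J.~Zhu, ``Power-MSE trade-off of factorized low-rank approximated computation scheme with memristors,'' arXiv:2609.29732, Sept.\ 2026.

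\bibitem{Orvieto}
A.~Orvieto, A.~Raj, H.~Kersting, and F.~Bach, ``Explicit regularization in overparametrized models via noise injection,'' in \emph{Proc.\ AISTATS}, 2023, arXiv:2206.04613.

\bibitem{Sao}
P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi, and S.~Seal, ``Contraction-gauge preconditioning for quantized matrix multiplication,'' arXiv:2607.18745, July 2026.

\bibitem{Goodman}
L.~A.~Goodman, ``On the exact variance of products,'' \emph{J.\ Amer.\ Statist.\ Assoc.}, vol.~55, no.~292, pp.~708--713, 1960.

\bibitem{DKM}
P.~Drineas, R.~Kannan, and M.~W.~Mahoney, ``Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication,'' \emph{SIAM J.\ Comput.}, vol.~36, no.~1, pp.~132--157, 2006.

\bibitem{Cavazza}
J.~Cavazza, P.~Morerio, B.~Haeffele, C.~Lane, V.~Murino, and R.~Vidal, ``Dropout as a low-rank regularizer for matrix factorization,'' in \emph{Proc.\ AISTATS}, 2018, arXiv:1710.05092.

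\bibitem{Neyman}
J.~Neyman, ``On the two different aspects of the representative method: The method of stratified sampling and the method of purposive selection,'' \emph{J.\ Roy.\ Statist.\ Soc.}, vol.~97, no.~4, pp.~558--625, 1934.

\end{thebibliography}

\end{document}
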